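# Response-Stratified Weighted Nadaraya-Watson Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted Nadaraya-Watson estimator averages a function $\phi$ of the responses with probability weights that do not involve $\phi$. Weights computed from the design alone cannot reduce the bias below second order. We let the weights depend also on the responses, through a stratification of the response space. Consider an $\alpha$-mixing time series whose conditional density is $r$ times differentiable in the covariate, in an $L^p$ sense. Under conditions on moments, pairs of observations, the bandwidth and the strata, the estimator is asymptotically normal with the bias and variance of the local polynomial fit of degree $r-1$. For $r=2$, no smoothness in the response is needed, except at the endpoint of the support. For responses in $[0,1]$ with conditional density bounded away from zero, bounded $\phi$ and faster than polynomial mixing, the rate $n^{-r/(2r+1)}$ is attained once the Hölder exponent in the response exceeds $(r-2)/(2r)$ at an interior point, or $(r-1)/(2r)$ at the endpoint. Below these exponents, no probability weights computed from the smoothing window attain this rate uniformly.

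*Key words and phrases:* $\alpha$-mixing; asymptotic normality; boundary effects; local polynomial fitting; minimax lower bound; Nadaraya-Watson estimator; post-stratification; probability weights.

*AMS subject classification.* Primary 62G08, 62M10; secondary 62G20.

## 1 Introduction

Forecasting from a time series usually requires several conditional expectations $E\{\phi(Y_t)\mid X_t=x\}$ at once, such as a mean, a variance and the probabilities of various sets. If all of them are estimated with the same nonnegative weights summing to one, the estimates come from a single probability distribution. Variances are then nonnegative, probabilities are additive, and every estimate lies within the range of the data.

Regression with probability weights has a long history; see Stone (1977). The Nadaraya-Watson weights are the simplest example. Local polynomial fitting has smaller bias and better boundary behavior (Fan and Gijbels, 1996; Masry and Fan, 1997), but some of its weights may be negative. Hall and Presnell (1999), Hall, Wolff and Yao (1999) and Cai (2001, 2002) combined the two approaches by tilting the Nadaraya-Watson weights. For $\alpha$-mixing data, Cai (2001) showed that the tilted estimator has the limit law of the local linear estimator at interior points. At a boundary point $x=ch$, with bandwidth $h$ and $0<c<1$, it keeps the same rate with different constants.

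Three limitations remain. The bias is of second order however smooth the model is. The boundary constants are inferior to those of local linear fitting for small $c$. At the endpoint $c=0$ the estimator does not exist. Some such loss is inherent in nonnegative weights determined by the design, since they allow no cancellation of the bias when the regression function is $(u-x)^2$ or, at the endpoint, $u-x$.

For one given $\phi$, one can simply truncate a local polynomial estimate to the range of the data, or tilt toward a higher order estimate (Doosti and Hall, 2016, for densities; Boroumand et al., 2021, for regression). The weights then depend on $\phi$. For a real response, one can also monotonize an estimated distribution function (Chernozhukov, Fernández-Val and Galichon, 2010; Das and Politis, 2020). Closeness of distribution functions controls functions $\phi$ of bounded variation, but not general measurable $\phi$.

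The purpose of this article is to remove the three limitations with a single set of probability weights, and to determine how much smoothness in the response this takes. We cut the response space into strata. Each stratum receives its local polynomial probability, and this mass is shared out by nonnegative kernel weights. Theorem 1 shows that, when the conditional law is sufficiently smooth, the result has the limit law of the local polynomial estimator for every $\phi$ with enough moments. Theorems 2 and 3 find the critical Hölder exponent in the response for weights computed from the smoothing window, at interior points and at the endpoint.

The device is a form of post-stratification (Holt and Smith, 1979). Andersen et al. (2020) used a similar rescaling within bins to remove negative Monte Carlo weights in particle physics. Asking one estimated distribution to serve many functionals is in the spirit of the plug-in property of Bickel and Ritov (2003). Our lower bound uses mixtures of bumps with random signs, as in Birgé and Massart (1995). To our knowledge, the equivalence for general $\phi$ and the critical exponents are new.

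Dependence is measured by the strong mixing coefficient
$$\alpha(t)=\sup\{|P(AB)-P(A)P(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_t^\infty\},$$
where $\mathcal F_a^b=\sigma\{(X_t,Y_t):a\le t\le b\}$.

Section 2 defines the estimator. Section 3 gives the asymptotic results and compares them with those for weights based on the design. Proofs are collected in the Appendix.

## 2 Stratified Weighted Nadaraya-Watson Estimation

Let $\{(X_t,Y_t)\}$ be strictly stationary, with $X_t$ real and $Y_t$ in a standard Borel space. We estimate $m(x)=E\{\phi(Y_t)\mid X_t=x\}$ from $n$ observations. Two situations are treated together:

- $x=x_0$ is an interior point, and we put $c=1$;
- $X_t\ge0$, $x_0=0$ and $x=ch$ for a fixed $0\le c<1$. Neighborhoods, continuity and derivatives at $x_0$ are then one-sided.

Write $U_t=(X_t-x)/h$ and $N=nh$. The *window* consists of the observations with $|U_t|\le1$.

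Fix an integer $r\ge2$ and a kernel $K$. Let $\mathbf v(u)=(1,u,\dots,u^{r-1})^T$ and $\mathbf e=(1,0,\dots,0)^T$. The local polynomial estimator of degree $r-1$ is $\widehat m_{LP}(x)=\sum_t\ell_t\phi(Y_t)$, where
$$\ell_t=N^{-1}K(U_t)\,\mathbf e^T\widehat S^{-1}\mathbf v(U_t),\qquad \widehat S=N^{-1}\sum_{t=1}^nK(U_t)\mathbf v(U_t)\mathbf v(U_t)^T.\tag{2.1}$$

Next we choose nonnegative design weights. If $c=0$, put $a_t=K(U_t)$ and $k=1$. If $c>0$, put $k=2$ and
$$a_t=K(U_t)\Big\{I(U_t\ge0)\sum_iK(U_i)U_i^-+I(U_t<0)\sum_iK(U_i)U_i^+\Big\},\tag{2.2}$$
where $u^+$ and $u^-$ are the positive and negative parts of $u$. These weights satisfy $\sum_ta_tU_t=0$, which is the moment constraint of Cai (2001).

Finally, let $\mathcal Y_1,\dots,\mathcal Y_J$ be a nonrandom measurable partition of the response space, depending on $n$. Write $I_j$ for the indicator of $\mathcal Y_j$, and let $\widehat\pi_j=\sum_t\ell_tI_j(Y_t)$. With $0/0=0$, define
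$$\widehat m(x)=\sum_{t=1}^nw_t\,\phi(Y_t),\qquad w_t=\frac{\widehat\pi_j^+}{\sum_i\widehat\pi_i^+}\cdot\frac{a_t}{\sum_ia_iI_j(Y_i)}\quad\text{for }Y_t\in\mathcal Y_j.\tag{2.3}$$
If $\widehat S$ is singular, or if $c>0$ and one of the sums in (2.2) vanishes, we use equal weights on the window. This event has probability tending to zero.

The $w_t$ are nonnegative, sum to one and do not involve $\phi$. They are computed from the window without iteration. Since $w_t$ is a nonnegative multiple of $K(U_t)$, (2.3) is a weighted Nadaraya-Watson estimator, and $\min_t\phi(Y_t)\le\widehat m(x)\le\max_t\phi(Y_t)$.

## 3 Asymptotic Theory

Let $g$ be the density of $X_t$, let $Q_u$ be the law of $Y_t$ given $X_t=u$, and let $\sigma^2(u)=\mathrm{Var}\{\phi(Y_t)\mid X_t=u\}$. Write $Q=Q_{x_0}$ and $\|\cdot\|_p$ for the norm of $L^p(Q)$. Strata with $Q(\mathcal Y_j)=0$ are discarded, and $q_n=\min_jQ(\mathcal Y_j)$. The conditional expectation under $Q$ given the partition is denoted by $\Pi$. We use the following conditions.

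- **C1.** $K$ is a bounded symmetric density, positive on $(-1,1)$ and zero outside $[-1,1]$. The density $g$ is continuous and positive at $x_0$.
- **C2.** For $u$ near $x_0$, $Q_u$ has a density $f_u$ with respect to $Q$. For each $p<\infty$, the map $u\mapsto f_u\in L^p(Q)$ is $r$ times continuously differentiable in some neighborhood of $x_0$.
- **C3.** $P(|U_0|\le1,|U_t|\le1)\le Mh^2$ for all $t\ge1$.
- **C4.** $\delta>2$ and $\alpha(t)=O(t^{-\theta})$. Either $\theta>2\delta/(\delta-2)$, or $\theta>(2\delta-2)/(\delta-2)$ and, for all $t\ge2$ and all $\psi$,
$$E\big[\{\psi^2(Y_0)+\psi^2(Y_t)\}I(|U_0|\le1,|U_t|\le1)\big]\le Mh^2\|\psi\|_\delta^2.\tag{3.1}$$
- **C5.** $nh^3\to\infty$ and $nh^{2r+1}=O(1)$.
- **C6.** $\sqrt N\,q_n\to\infty$, and $\|\psi-\Pi\psi\|_\delta\to0$ for every $\psi\in L^\delta(Q)$. Moreover,
$$\sqrt N\,h^k\,\omega_n=O(1),\qquad\text{where}\quad\omega_n=\max_{i=1,2}\ \sup_{|u-x_0|\le2h}\|\partial_u^if_u-\Pi\,\partial_u^if_u\|_2.\tag{3.2}$$

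The second mixing rate in C4 is implied by Condition B5 of Cai (2001), and no analogue of his Condition B7 is needed. Conditions C3 and (3.1) take the place of his condition on pairs of observations.

Condition C2 is stronger than smoothness of a single regression function, because it makes the regression functions of all $\phi\in L^\delta(Q)$ smooth together. It holds in normal location-scale models with $r$ times continuously differentiable mean and positive variance. It excludes models whose support moves with $u$. The first two requirements of C6 are met by any nested sequence of finite partitions that generates the Borel sets, if it is traversed slowly enough.

Define
$$S_c=\int_{-c}^1K\,\mathbf v\mathbf v^Tdu,\qquad K_c^*(u)=K(u)\,\mathbf e^TS_c^{-1}\mathbf v(u),$$
$$\kappa_1(c)=\int_{-c}^1u^rK_c^*(u)\,du,\qquad\kappa_2(c)=\int_{-c}^1K_c^*(u)^2du.$$

**Theorem 1.** *Suppose that C1-C6 hold. Then, for every $\phi\in L^\delta(Q)$,*
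$$\widehat m(x)-\widehat m_{LP}(x)=o_p\{(nh)^{-1/2}\},\tag{3.3}$$
*and*
$$\sqrt{nh}\Big[\widehat m(x)-m(x)-\frac{h^r}{r!}\kappa_1(c)\,m^{(r)}(x_0)\Big]\xrightarrow{D}\mathcal N\Big(0,\ \kappa_2(c)\frac{\sigma^2(x_0)}{g(x_0)}\Big).\tag{3.4}$$
*If $r=2$ and $c>0$, then (3.2) holds automatically.*

For $r=2$ and $c=1$, (3.4) is the limit law in Theorem 1 of Cai (2001). For $r=2$ and $0<c<1$, the constants are exactly those of local linear fitting, with no smoothness in $y$ required. This closes the gap displayed in Figure 1(b) of that paper.

The gain in variance at a given bandwidth can be arbitrarily large. The variance constant in Cai's Theorem 2 equals $\int a^2$ for a probability density $a$ on $[-c,1]$ with mean zero. By Markov's inequality, $a$ gives mass at least $1/2$ to $[-c,2c]$, so that $\int a^2\ge1/(12c)$. In contrast, $\kappa_2(c)$ is bounded on $[0,1]$.

For the endpoint and for $r>2$, (3.2) is a real restriction. Suppose that $Y_t\in[0,1]^d$ has a conditional density bounded away from zero. Suppose also that this density and its first two $u$-derivatives are bounded and Hölder in $y$ with exponent $s\le1$, uniformly in $u$. Take $h\asymp n^{-1/(2r+1)}$ and about $\sqrt N/\log n$ equal cubes. Then $\omega_n=O(J^{-s/d})$, and C6 holds if $s/d>1-k/r$. For a scalar response and $s=1$, this covers every $r$ and every $c\in[0,1]$. The rate $n^{-2/5}$ is thus replaced by $n^{-r/(2r+1)}$, up to and including the endpoint.

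Under faster mixing, much finer strata can be used and half of this smoothness suffices. Let $0\le s\le1$.

- **D1.** $Y_t\in[0,1]$. In a fixed neighborhood of $x_0$, both $g$ and the conditional Lebesgue density $f(y\mid u)$ lie between $1/M$ and $M$, and $g$ is Lipschitz with constant $M$. The derivatives $\partial_u^if(y\mid u)$, $i\le r$, are continuous in $u$ and bounded by $M$. For $i=0,1,2$,
$$|\partial_u^if(y\mid u)-\partial_u^if(y'\mid u)|\le M|y-y'|^s.$$
- **D2.** $P(|U_0|\le1,|U_t|\le1,|Y_0-Y_t|\le z)\le Mh^2z$ for all $t\ge1$ and $z>0$. Also, $\alpha(t)\le M_At^{-A}$ for every $A>0$.

The first part of D2 holds if pairs of observations have uniformly bounded joint densities. It also holds when $X_t=Y_{t-1}$ and $\{Y_t\}$ is a Markov chain with a bounded transition density. Put $k_*=2$ at an interior point and $k_*=1$ at a boundary point.

**Theorem 2.** *Suppose that C1, D1 and D2 hold, that $h\asymp n^{-1/(2r+1)}$, and that*
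$$s>\frac{r-k_*}{2r}.\tag{3.5}$$
*Choose $0<\varepsilon<1/r$ with $(1-\varepsilon)s>(r-k_*)/(2r)$, and use $J=\lceil N^{1-\varepsilon}\rceil$ equal intervals as strata. Then (3.3) and (3.4) hold for every bounded measurable $\phi$. Moreover,*
$$\widehat m(x)-m(x)=O_p\big(n^{-r/(2r+1)}\big),\tag{3.6}$$
*uniformly over $|\phi|\le1$ and over all processes satisfying D1 and D2 with the same constants.*

The exponent in (3.5) cannot be lowered at interior points or at the endpoint, even for independent data. Let $\mathcal P_s$ be the class of i.i.d. sequences with $X_t$ uniform on $[0,1]$ that satisfy D1 on $[0,1]$ and D2, with $M=9$.

**Theorem 3.** *Let $(x,k)=(1/2,2)$ or $(0,1)$. Put $h=n^{-1/(2r+1)}$ and $H=h^{1-\tau}$, where $0\le\tau\le1$. Let $w_t$ be any probability weights that do not involve $\phi$, and that depend on and are supported by the observations with $|X_t-x|\le H$ (when there are any). If*
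$$0\le s<\frac{r-k}{2r+2(k+1)\tau},\tag{3.7}$$
*then, for every $A>0$,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal P_s}\ \sup_{|\phi|\le1}P\Big\{\Big|\sum_tw_t\phi(Y_t)-m(x)\Big|>A\,n^{-r/(2r+1)}\Big\}\ge\frac17.$$

Taking $\tau$ small shows that $(r-k)/(2r)$ is the critical exponent for all weights computed from a window of width $h\,n^{o(1)}$. For example, such weights can attain the local linear rate at the endpoint if $s>1/4$, and cannot if $s<1/4$.

Taking $\tau=1$ covers arbitrary probability weights, and the bound in (3.7) still tends to $1/2$ as $r\to\infty$. Hence, in the setting of Theorem 2, probability weights attain the local polynomial rates of *all* orders uniformly if and only if $s\ge1/2$.

We do not settle the case of equality in (3.5), nor the exact exponent at fixed $r$ for weights that use the whole sample.

## Appendix: Proofs

Throughout, $n$ is large, $C$ is a constant that may change from line to line, and $g_n(u)=g(x+hu)$. We use three standard inequalities.

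- *Davydov's inequality* (Hall and Heyde, 1980, Corollary A.2). If $\xi$ is $\mathcal F_{-\infty}^0$-measurable, $\zeta$ is $\mathcal F_t^\infty$-measurable and $p>2$, then $|\mathrm{Cov}(\xi,\zeta)|\le8\alpha(t)^{1-2/p}(E|\xi|^pE|\zeta|^p)^{1/p}$.
- *Rosenthal's inequality* (Hall and Heyde, 1980, Theorem 2.12). For independent centered $\xi_i$ and $p\ge2$, $E|\sum\xi_i|^p\le C_p\{(\sum E\xi_i^2)^{p/2}+\sum E|\xi_i|^p\}$.
- *The inequality of Volkonskii and Rozanov (1959).* If $\xi_1,\dots,\xi_l$ have modulus at most one and depend on successive stretches of the series that are at least $d$ time units apart, then
$$\Big|E\prod\xi_i-\prod E\xi_i\Big|\le16(l-1)\alpha(d).\tag{A.1}$$

**Lemma 1.** *Assume C1-C4 and $h\to0$. Let $\zeta_t=\zeta(X_t,Y_t)$ satisfy $|\zeta_t|\le\psi(Y_t)I(|U_t|\le1)$. There is a sequence $\epsilon_n\to0$, not depending on $\zeta$ or $\psi$, such that*
$$E\zeta_0^2\le Ch\|\psi\|_\delta^2,\qquad\sum_{t\ge1}|\mathrm{Cov}(\zeta_0,\zeta_t)|\le\epsilon_nh\|\psi\|_\delta^2.$$
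*In particular, $\mathrm{Var}(N^{-1}\sum_t\zeta_t)\le C\|\psi\|_\delta^2/N$.*

**Proof.** Let $\|\psi\|_\delta=1$. Choose $p\in(2,\delta)$ such that the relevant inequality for $\theta$ in C4 remains true with $p$ in place of $\delta$. By C2 and Hölder's inequality, $E|\zeta_0|^p$, $E\zeta_0^2$ and $E|\zeta_0|$ are at most $Ch$. Hölder's inequality with C3, and Davydov's inequality, give
$$|\mathrm{Cov}(\zeta_0,\zeta_t)|\le Ch^{2/p}\min(h^2,t^{-\theta})^{1-2/p},\qquad t\ge1.$$
If $\theta>2p/(p-2)$, split the sum at $t=h^{-2/\theta}$. The total is $O(h^{2-2/p-2/\theta})=o(h)$.

In the other case, the term $t=1$ is $O(h^{2-2/p})=o(h)$, and (3.1) bounds each later term by $Ch^2$. Put $b=\theta(1-2/p)$, so that $b>2-2/p>1$, and split at $d=h^{-(2-2/p)/b}=o(1/h)$. The terms with $t\ge2$ add up to $O(dh^2+h^{2/p}d^{1-b})=O(dh^2)=o(h)$. □

We now replace the design weights by deterministic functions. Let $L(u)=K(u)\mathbf e^T(E\widehat S)^{-1}\mathbf v(u)$, and note that $E\widehat S\to g(x_0)S_c$, which is positive definite. Let $a(u)$ be the function obtained from $a_t$ by replacing the sums in (2.2) by their expectations, scaled so that $\int ag_n=1$. For $c=0$ it is a multiple of $K$. Then $|L|\le CK$, $K/C\le a\le CK$, and
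$$\int u^iL(u)g_n(u)\,du=\int u^ia(u)g_n(u)\,du=I(i=0),\qquad0\le i<k.\tag{A.2}$$
A common factor in the $a_t$ does not affect (2.3). After such a rescaling, Lemma 1 gives, uniformly in $t$,
$$N\ell_t=L(U_t)+O_p(N^{-1/2})K(U_t),\qquad a_t=a(U_t)\{1+O_p(N^{-1/2})\}.\tag{A.3}$$

Define
$$f^L=\int L(u)f_{x+hu}\,g_n(u)\,du,\qquad f^a=\int a(u)f_{x+hu}\,g_n(u)\,du,\qquad D=f^L-f^a.$$
Since $f_{x_0}=1$, Taylor's formula and (A.2) yield, for every $p<\infty$,
$$\|f^L-1\|_p+\|f^a-1\|_p\le Ch,\qquad\|D\|_p\le Ch^k,\tag{A.4}$$
$$\|f^a-\Pi f^a\|_2\le Ch\,\omega_n,\qquad\|D-\Pi D\|_2\le Ch^k\omega_n.\tag{A.5}$$

In both Theorems 1 and 2 we have $q_n\ge1/(CN)$, which we assume from now on. With $p=4r+2$, C5 implies $hq_n^{-1/p}\to0$. A function $F$ that is constant on strata satisfies
$$\|F\|_{p_2}\le q_n^{1/p_2-1/p_1}\|F\|_{p_1},\qquad p_1\le p_2\le\infty.\tag{A.6}$$
Hence $\Pi f^L$, $\Pi f^a$ and $\rho=\Pi f^L/\Pi f^a$ tend to one uniformly. Let $\rho_j$ be the value of $\rho$ on $\mathcal Y_j$, and put $\eta=\phi-\Pi(\phi f^a)/\Pi f^a$. Then
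$$\int_{\mathcal Y_j}\eta f^a\,dQ=0\quad\text{for all }j.\tag{A.7}$$
Also, $\eta-(\phi-\Pi\phi)=-\Pi\{(\phi-\Pi\phi)(f^a-1)\}/\Pi f^a$. Apply (A.6) with $p_2=\delta$ and $1/p_1=1/\delta+1/p$, followed by Hölder's inequality and (A.4). This gives
$$\|\eta\|_\delta\le(1+Chq_n^{-1/p})\|\phi-\Pi\phi\|_\delta\le2\|\phi-\Pi\phi\|_\delta.\tag{A.8}$$

Finally, set
$$L_j=\frac1N\sum_tL(U_t)I_j(Y_t),\quad A_j=\frac1N\sum_ta(U_t)I_j(Y_t),\quad V_j=\frac1N\sum_ta(U_t)\eta(Y_t)I_j(Y_t),$$
and $\Delta_j=|L_j-EL_j|+|A_j-EA_j|$. Then $EV_j=0$, $EL_j=\rho_jEA_j$, and $EA_j/Q(\mathcal Y_j)\to1$ uniformly in $j$.

**Lemma 2.** *Assume C1-C5, $q_n\ge1/(CN)$ and $\max_j\Delta_j/Q(\mathcal Y_j)=o_p(1)$. Then, on an event of probability tending to one,*
$$\widehat m(x)-\widehat m_{LP}(x)=R_n+O_p\big\{(N^{-1/2}+h^k\omega_n)\|\phi-\Pi\phi\|_\delta\big\},$$
*where $R_n=\sum_j(L_j/A_j-\rho_j)V_j$.*

**Proof.** By assumption, $L_j/A_j\to1$ in probability, uniformly in $j$. By (A.3), $\widehat\pi_j=L_j+O_p(N^{-1/2})A_j$ uniformly in $j$. So with probability tending to one all $\widehat\pi_j$ are positive. Since they sum to one, the weights $w_t$ and $\ell_t$ then give the same mass to every stratum, and
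$$Nw_t=a(U_t)L_j/A_j+O_p(N^{-1/2})K(U_t)\quad\text{for }Y_t\in\mathcal Y_j.$$
Because $\phi-\eta$ is constant on strata,
$$\widehat m(x)-\widehat m_{LP}(x)=\sum_t(w_t-\ell_t)\eta(Y_t)=R_n+T_n+O_p(N^{-1/2})\,\frac1N\sum_tK(U_t)|\eta(Y_t)|,$$
where $T_n=N^{-1}\sum_t\{\rho(Y_t)a(U_t)-L(U_t)\}\eta(Y_t)$.

The last average in the display has mean at most $C\|\eta\|_\delta$. Lemma 1 gives $\mathrm{Var}(T_n)\le C\|\eta\|_\delta^2/N$. By (A.7),
$$ET_n=-\int\eta D\,dQ=-\int\eta\Big\{(D-\Pi D)-(f^a-\Pi f^a)\frac{\Pi D}{\Pi f^a}\Big\}dQ.$$
By (A.4)-(A.6), this is at most $C\|\eta\|_2(h^k\omega_n+h\omega_n\cdot h^kq_n^{-1/p})\le Ch^k\omega_n\|\eta\|_\delta$ in absolute value. Now apply (A.8). □

The next lemma is of the type proved by Masry and Fan (1997). We include a proof under the present conditions.

**Lemma 3.** *Under C1-C5, (3.4) holds with $\widehat m_{LP}$ in place of $\widehat m$, for every $\phi\in L^\delta(Q)$.*

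**Proof.** By C2, near $x_0$ the function $m$ is $r$ times continuously differentiable and $\sigma^2$ is continuous. The weights $\ell_t$ reproduce polynomials of degree less than $r$. Moreover, $\sum|\ell_t|=O_p(1)$ and $\sum\ell_tU_t^r\to\kappa_1(c)$ in probability. Hence
$$\sum_t\ell_tm(X_t)-m(x)=\frac{h^r}{r!}\kappa_1(c)m^{(r)}(x_0)+o_p(h^r),$$
and $h^r=O(N^{-1/2})$. Put $\zeta_t=K_c^*(U_t)\{\phi(Y_t)-m(X_t)\}$. By (2.1) and Lemma 1,
$$\sqrt N\sum_t\ell_t\{\phi(Y_t)-m(X_t)\}=g(x_0)^{-1}N^{-1/2}\sum_t\zeta_t+o_p(1).$$
It remains to show that $N^{-1/2}\sum\zeta_t$ is asymptotically normal with variance $\sigma_*^2=g(x_0)\sigma^2(x_0)\kappa_2(c)$.

By Lemma 1, the part of this sum that comes from $\phi I(|\phi|>B)$ has variance at most $C\|\phi I(|\phi|>B)\|_\delta^2$, which tends to zero as $B\to\infty$. We may therefore assume that $\phi$ is bounded. Lemma 1 also shows that the sum of the $\zeta_t$ over any set of $l$ indices has variance $lh\{\sigma_*^2+o(1)\}$, uniformly over such sets.

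Let $\gamma_n=(nh^3)^{1/20}$. Divide the indices into alternating blocks of lengths $l_1=\lfloor\sqrt N/\gamma_n\rfloor$ and $l_2=\lfloor l_1/\gamma_n\rfloor$. The short blocks and the incomplete last block contain $o(n)$ indices, so their contribution is $o_p(1)$. Since $\theta>2$,
$$(n/l_1)\,\alpha(l_2)\le C\gamma_n^5(nh^3)^{-1/2}\to0.$$
By (A.1), the long blocks may be treated as independent in the characteristic function. Each of their sums is bounded by $Cl_1=o(\sqrt N)$, so Lindeberg's theorem applies. □

**Proof of Theorem 1.** Let $\xi_1,\dots,\xi_J$ be independent symmetric signs, independent of the data. Then $\sum_j\mathrm{Var}(V_j)$ is the average over the signs of the conditional variance of $\sum_j\xi_jV_j$. Lemma 1 bounds this by $C\|\eta\|_\delta^2/N$. The same argument applies to $L_j$ and $A_j$. Thus
$$\sum_j\Delta_j^2=O_p(N^{-1}),\qquad\sum_jV_j^2=O_p(N^{-1}\|\eta\|_\delta^2).$$
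By C6, $\max_j\Delta_j=o_p(q_n)$. So Lemma 2 applies, and $|L_j/A_j-\rho_j|\le C\Delta_j/q_n$ for all $j$ with probability tending to one. The Cauchy-Schwarz inequality gives
$$R_n=O_p\{\|\eta\|_\delta/(Nq_n)\}=o_p(N^{-1/2}).$$
Now (3.3) follows from Lemma 2 and C6, and (3.4) follows from Lemma 3.

If $r=2$ and $c>0$, then $k=2$, $\sqrt Nh^2=O(1)$ by C5, and $\omega_n=O(1)$ by C2. Hence (3.2) holds. □

**Proof of Theorem 2.** Let $|\phi|\le1$, so that $|\eta|\le2$. The assumptions imply C1-C5 with $\delta=4$, as well as $q_n\asymp1/J$ and $\omega_n\le CJ^{-s}$. Since $h\asymp N^{-1/(2r)}$, the choice of $\varepsilon$ gives
$$h^{k_*}J^{-s}=o(N^{-1/2}),\qquad h^2/J=o(N^{-1}).\tag{A.9}$$
Put $\nu=N/J\asymp N^\varepsilon$ and $d=\lceil\nu^{1/12}\rceil$. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$. By D2, $\alpha(d)$ is negligible. All bounds below depend only on $K$, $r$, $s$, $c$, $\varepsilon$, the bandwidth sequence and the constants in D1 and D2.

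Define the two-dimensional vectors
$$z_j(u)=\frac{\big(L(u)-\rho_ja(u),\ a(u)\big)}{N\,EA_j},\qquad W_j=\sum_tz_j(U_t)I_j(Y_t)-(0,1).$$
Then $|z_j|\le C/\nu$, $EW_j=0$, and $L_j/A_j-\rho_j=W_{j1}/(1+W_{j2})$.

*Step 1: concentration.* Split the centered sum $W_j$ into $d$ sums, according to the residue of $t$ modulo $d$. Let $p$ be an even integer, and expand the $p$th power of a coordinate of one such sum. By (A.1), its expectation differs negligibly from the one for independent summands. Each uncentered summand is nonzero with probability at most $Ch/J$, so Rosenthal's inequality bounds the latter expectation by $C\nu^{-p/2}$. Hence
$$(E|W_j|^p)^{1/p}\le Cd\nu^{-1/2}\le C\nu^{-5/12}.$$
As $p$ is arbitrary, the event $\mathcal E=\{\max_j|W_j|\le\nu^{-1/3}\}$ fails with negligible probability. In particular, Lemma 2 applies.

Fix an infinitely differentiable, compactly supported function $G$ on $\mathbb R^2$ that equals $w_1/(1+w_2)$ for $|w|\le1/2$. Let $j(t)$ be the stratum of $Y_t$. On $\mathcal E$ we have $R_n=R_n'$, where
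$$R_n'=N^{-1}\sum_t\zeta_t,\qquad\zeta_t=a(U_t)\eta(Y_t)G(W_{j(t)}).$$
We show that $ER_n'^2=o(1/N)$. Since $|G(w)|\le C|w|$, we have $E\zeta_t^2\le Ch\nu^{-2/3}$. So the pairs with $|t-t'|\le2d$ contribute at most $Cd\nu^{-2/3}/N=o(1/N)$.

*Step 2: removing neighbors.* Fix $t,t'$ with $|t-t'|>2d$. Let $\mathcal I$ be the set of indices $i$ with $0<|i-t|<d$ or $0<|i-t'|<d$. Put
$$\widetilde W_j=W_j-\sum_{i\in\mathcal I}z_j(U_i)I_j(Y_i),$$
and define $\widetilde\zeta_t$ and $\widetilde\zeta_{t'}$ with $\widetilde W$ in place of $W$.

For $i\in\mathcal I$, we claim that
$$P\big(t,t',i\text{ are in the window, and }j(i)\in\{j(t),j(t')\}\big)\le Ch^3/J.$$
Suppose, say, that $i$ is near $t$. Then $t'$ is more than $d$ units from both, and by mixing it can be treated as independent of them at negligible cost. For the event $j(i)=j(t)$, D2 with $z=1/J$ gives the bound $C(h^2/J)\cdot h$. For the event $j(i)=j(t')$, sum over the common stratum and use D2 with $z=1$, which gives $Ch^2\cdot(h/J)$. This proves the claim.

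On $\mathcal E$, both $G(W_j)$ and $G(\widetilde W_j)$ are $O(\nu^{-1/3})$. Since $G$ is Lipschitz,
$$|E\zeta_t\zeta_{t'}-E\widetilde\zeta_t\widetilde\zeta_{t'}|\le C\nu^{-1/3}\cdot\frac d\nu\cdot\frac{h^3}J\le C\nu^{-1/4}\frac{h^3}N.$$
These errors contribute at most $C\nu^{-1/4}h/N=o(1/N)$ to $ER_n'^2$.

*Step 3: decoupling.* Write $E\widetilde\zeta_t\widetilde\zeta_{t'}$ as a sum of $J^2$ terms, according to the strata $j$ of $Y_t$ and $j'$ of $Y_{t'}$. The remaining observations form five groups, at least $d$ units apart: the single times $t$ and $t'$, and the three stretches before, between and after them.

Represent both factors $G$ by their absolutely convergent Fourier integrals. Since $\widetilde W_j$ and $\widetilde W_{j'}$ are additive over the groups, the integrand is a product of five bounded factors, one for each group. By (A.1), the five groups may be taken independent at negligible cost. We do so, and condition on the three stretches.

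Put $\mu_j(u)=\int_{\mathcal Y_j}\eta(y)f(y\mid x+hu)\,dy$. A term with $j\ne j'$ now factors as $\Gamma_j\Gamma_{j'}$, where
$$\Gamma_j=h\int a(u)\,G\{o_j+z_j(u)\}\,\mu_j(u)\,g_n(u)\,du$$
and $o_j$ is fixed by the conditioning. A term with $j=j'$ is at most $Ch^2\sup|\mu_j|^2$ in absolute value.

To bound $\mu_j$, let $\bar f(y)=\int a(u)f(y\mid x+hu)g_n(u)\,du$. By (A.7), $\int_{\mathcal Y_j}\eta\bar f\,dy=0$. By D1, for $i=1,2$ the ratio $\partial_u^if/\bar f$ is within $CJ^{-s}$ of a constant on $\mathcal Y_j$. Therefore
$$|\mu_j'|\le ChJ^{-1-s},\qquad|\mu_j''|\le Ch^2J^{-1-s}.$$
Also $\int a\mu_jg_n=0$, again by (A.7). It follows that $|\mu_j|\le ChJ^{-1-s}$, and so $|\Gamma_j|\le Ch^2J^{-1-s}$.

At an interior point we gain a further factor $h$. Indeed, (A.2) and $\int a\mu_jg_n=0$ give $\mu_j(u)=u\mu_j'(0)+O(h^2J^{-1-s})$. Since $g$ is Lipschitz and $K$ is symmetric, each of $L$, $a$ and $g_n$ is within $O(h)$ of an even function on $[-1,1]$. The same is then true of $a(u)G\{o_j+z_j(u)\}g_n(u)$, uniformly in $o_j$, so its integral against $u$ is $O(h)$.

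In all cases, therefore, $|\Gamma_j|\le Ch^{1+k_*}J^{-1-s}$. Summing over $j,j'$ and over $t,t'$, and using (A.9), we obtain
$$ER_n'^2\le C(h^{k_*}J^{-s})^2+Ch^2/J+o(1/N)=o(1/N).$$

*Step 4: conclusion.* Since $k\ge k_*$, Lemma 2 and (A.9) give
$$\widehat m(x)-\widehat m_{LP}(x)=o_p(N^{-1/2})+O_p(N^{-1/2}\|\phi-\Pi\phi\|_4),$$
uniformly over the processes and over $|\phi|\le1$. For a fixed $\phi$, approximation by continuous functions shows that $\|\phi-\Pi\phi\|_4\to0$. This proves (3.3), and (3.4) follows from Lemma 3.

Finally, $|m^{(r)}|\le M$, so Taylor's formula and Lemma 1 give $\widehat m_{LP}(x)-m(x)=O_p(h^r+N^{-1/2})$ uniformly. This proves (3.6). □

**Proof of Theorem 3.** Let $p_n$ be the double supremum in the statement, and note that $N^{-1/2}=h^r=n^{-r/(2r+1)}$. For a small $\varepsilon>0$, put
$$J=\lceil n^\varepsilon N(H/h)^{2k+2}\rceil,\qquad\vartheta=J^{-s}/16,\qquad\lambda=(\log n)^{-2}.$$
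By (3.7), we can choose $\varepsilon$ so that
$$\sqrt N\,\vartheta\lambda h^k\to\infty.\tag{A.10}$$
Divide $[0,1]$ into $J$ equal cells. For $\xi\in\{-1,1\}^J$ and $y$ in cell $j$, set
$$f_\xi(y\mid u)=1+\vartheta(u-x)^k\xi_j\sin(2\pi Jy),\qquad\phi_\xi(y)=\xi_j\,\mathrm{sign}\{\sin(2\pi Jy)\}.$$
Each $f_\xi$ defines a member of $\mathcal P_s$. Since $f_\xi(\cdot\mid x)=1$, the target is $m(x)=\int\phi_\xi\,dy=0$.

*Step 1: the weights must be spread out.* Fix $n$ and $f_\xi$. Take a function $\phi'$ of the same form as $\phi_\xi$, with $J'$ cells and fresh independent symmetric signs. Its target is also zero. As $J'\to\infty$, the responses fall in distinct cells with probability tending to one.

In that case, given the data, $\sum w_t\phi'(Y_t)$ is a Rademacher sum with variance $|w|^2=\sum w_t^2$. Its fourth moment is at most $3|w|^4$. By the Paley-Zygmund inequality, its modulus exceeds $|w|/2$ with probability at least $3/16$. Hence, under every $f_\xi$,
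$$P(|w|>2AN^{-1/2})\le16p_n/3.\tag{A.11}$$

*Step 2: spread-out weights are biased.* Now let $\xi$ be uniformly distributed, and let $T=\sum w_t\phi_\xi(Y_t)$. Consider only the observations with $|X_t-x|\le H$, and let $\mathcal D$ be the $\sigma$-field that they generate. Put $v_t=\vartheta(X_t-x)^k\sin(2\pi JY_t)$. The likelihood factors over the cells, so given $\mathcal D$ the $\xi_j$ are independent, with means
$$E(\xi_j\mid\mathcal D)=\tanh\Big(\sum_{Y_t\in\text{ cell }j}\mathrm{artanh}\,v_t\Big).$$

The expected number of these observations in a cell is $O(n^{-\varepsilon})$, and $J$ is bounded by a power of $n$. So for some constant $l$, with probability tending to one no cell contains more than $l$ of them. In that case
$$|E(\xi_j\mid\mathcal D)|\le2l\vartheta H^k,\qquad\mathrm{Var}(T\mid\mathcal D)\le l|w|^2.$$
For an observation that is alone in its cell, $E\{\phi_\xi(Y_t)\mid\mathcal D\}=|v_t|$, because $(X_t-x)^k\ge0$.

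Two sets of observations are exceptional.

- Those that share a cell. Their expected number is at most $C(nH)^2/J\le Cn^{-\varepsilon}N(h/H)^{2k}$.
- Those with $|v_t|<\vartheta\lambda h^k$. Their expected number is at most $Cn\int_0^1\min\{1,\lambda(h/u)^k\}\,du\le CN/\log n$.

On the event $|w|\le2AN^{-1/2}$, the Cauchy-Schwarz inequality shows that these sets carry total weights $O_p\{n^{-\varepsilon/2}(h/H)^k\}$ and $o_p(1)$, respectively. On this event, therefore,
$$E(T\mid\mathcal D)\ge\{1-o_p(1)\}\vartheta\lambda h^k-O_p(n^{-\varepsilon/2}\vartheta h^k)=\{1-o_p(1)\}\vartheta\lambda h^k,$$
while $\mathrm{Var}(T\mid\mathcal D)\le4lA^2/N$. By (A.10) and Chebyshev's inequality, $T>AN^{-1/2}$ on this event, apart from a set of probability $o(1)$.

Together with (A.11), this gives $p_n\ge1-16p_n/3-o(1)$. Hence $\liminf p_n\ge3/19>1/7$. □

## References

Andersen, J.R., Gütschow, C., Maier, A. and Prestel, S. (2020). A positive resampler for Monte Carlo events with negative weights. *The European Physical Journal C*, **80**, 1007.

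Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *The Annals of Statistics*, **31**, 1033–1053.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *The Annals of Statistics*, **23**, 11–29.

Boroumand, F. et al. (2021). Tilted nonparametric regression function estimation. arXiv:2102.02381.

Cai, Z. (2001). Weighted Nadaraya-Watson regression estimation. *Statistics & Probability Letters*, **51**, 307–318.

Cai, Z. (2002). Regression quantiles for time series. *Econometric Theory*, **18**, 169–192.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, **78**, 1093–1125.

Das, S. and Politis, D.N. (2020). Nonparametric estimation of the conditional distribution at regression boundary points. *The American Statistician*, **74**, 233–242.

Doosti, H. and Hall, P. (2016). Making a non-parametric density estimator more attractive, and more accurate, by data perturbation. *Journal of the Royal Statistical Society, Series B*, **78**, 445–462.

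Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall, London.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Hall, P. and Presnell, B. (1999). Intentionally biased bootstrap methods. *Journal of the Royal Statistical Society, Series B*, **61**, 143–158.

Hall, P., Wolff, R.C.L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. *Journal of the American Statistical Association*, **94**, 154–163.

Holt, D. and Smith, T.M.F. (1979). Post stratification. *Journal of the Royal Statistical Society, Series A*, **142**, 33–46.

Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes. *Scandinavian Journal of Statistics*, **24**, 165–179.

Stone, C.J. (1977). Consistent nonparametric regression. *The Annals of Statistics*, **5**, 595–620.

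Volkonskii, V.A. and Rozanov, Yu.A. (1959). Some limit theorems for random functions. I. *Theory of Probability and Its Applications*, **4**, 178–197.
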